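# QuantTree Without Independence: Histograms for Change Detection in Dependent Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study change detection by QuantTree histograms when the stream is serially dependent. For independent samples, the bin counts of a test batch have a law that is free of the data distribution, so thresholds can be tabulated in advance. We extend this theorem to arbitrary functions of a hidden Markov chain that has positive densities, mixes exponentially and satisfies a square-integrability condition. We prove that *i*) the relative entropy between the law of the counts and the tabulated law is at most an explicit constant, which is zero under independence and does not grow with the sample sizes or the number of bins, and *ii*) for uniform histograms, the law of the sorted counts approaches the tabulated one in total variation as the number of bins and the number of training points per bin grow. The convergence is uniform in the data distribution, its dimension and the batch size. Thus every statistic that treats the bins symmetrically asymptotically keeps its false positive rate, with unchanged thresholds. An example shows that the exponent two in our integrability condition cannot be lowered.

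## 1. Introduction

A change-detection test compares incoming data with a model learned from a stationary training set. To be usable, it needs a threshold that controls the False Positive Rate (FPR) although the stationary distribution $\phi_0$ is unknown. QuantTree (Boracchi et al., 2018) provides such thresholds for multivariate data. It cuts off one bin at a time at an empirical quantile, and its main theorem says that the null law of any function of the bin counts is free of $\phi_0$. The theorem assumes independent samples, whereas consecutive measurements in a stream are usually dependent.

For independent data the theory is well developed. QuantTree bins are unions of statistically equivalent blocks (Tukey, 1947), which can be cut by very general sequential rules (Fraser, 1953; Kemperman, 1956). Frittoli et al. (2022) use the Dirichlet law of the bin probabilities for online monitoring, and Stucchi et al. (2023) replace coordinate cuts by kernel cuts. Xu (2026) obtains a Dirichlet law for cells defined by optimal assignment. These results enlarge the class of histograms or of monitoring schemes, but keep the sampling model.

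Less is known under dependence. With a fixed number of bins, positive dependence inflates the Pearson statistic (Gleser & Moore, 1983). Results on conformal prediction bound the error in the probability of one quantile set (Oliveira et al., 2024; Ramos et al., 2026). Closest to our work is the observation that fine smoothing hides dependence. The integrated squared error of a kernel density estimator has the same normal limit for certain mixing sequences as for independent ones (Takahata & Yoshihara, 1987), and Neumann (1998) couples the two estimators by pairing the unordered samples. Those results concern specific smoothers, with deterministic bandwidths, in a fixed dimension.

Our main contribution is an extension of the QuantTree theorem to streams in which both the training set and the batch are dependent (Section 3). Its first part is a finite-sample inequality that contains the original theorem as a special case. Its second part shows that the effect of dependence vanishes, simultaneously for all symmetric statistics, when the histogram is fine. The chain may be strongly autocorrelated, and none of its parameters has to be estimated. To our knowledge, this is the first total-variation result of this kind for data-dependent histograms.

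The proof (Section 4) shows that, once time order is forgotten, the sample differs from an independent one essentially through finitely many averages. It then shows that the sorted counts are asymptotically independent of those averages. The first step parallels the bounds of Han & Niles-Weed (2024) for shuffled independent, non-identically distributed variables. The second is a multivariate, uniform counterpart of the insensitivity of symmetric spacing-frequency tests to alternatives at distance $N^{-1/2}$ (Holst & Rao, 1980). Section 5 gives examples and counterexamples.

## 2. Problem Formulation

In stationary conditions the stream is $\mathbf x_t=\Phi(s_t)\in\mathbb R^d$. Here $\Phi$ is any measurable map and $(s_t)_{t\in\mathbb Z}$ is an unobserved stationary process on a standard Borel space $E$, with marginal law $\mu$. The law of $\mathbf x_t$ is $\phi_0$.

**Dependence:** we make three assumptions, none of which involves $\Phi$.

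**(A1)** The process is a Markov chain of some order $m\ge1$. For every $n$, the vector $(s_1,\dots,s_n)$ has a positive density $f_n$ with respect to $\mu^{\otimes n}$.

**(A2)** The maximal correlation $\rho_j$ between $\sigma(s_t:t\le0)$ and $\sigma(s_t:t\ge j)$ decays exponentially in $j$.

**(A3)** The *insertion ratio*

$$r(z;s_1,\dots,s_{2m})=\frac{f_{2m+1}(s_1,\dots,s_m,z,s_{m+1},\dots,s_{2m})}{f_{2m}(s_1,\dots,s_{2m})}$$

is square integrable, that is, $V:=\mathbb E\int (r(z;s_1,\dots,s_{2m})-1)^2\,\mu(dz)<\infty$.

We set

$$c_\rho=4m-1+2\sum_{j\ge1}\rho_j,\qquad \kappa=c_\rho V. \tag{1}$$

For independent data $r\equiv1$ and $\kappa=0$. Observation noise is included by appending an independent uniform variable to each $s_t$, which changes neither $r$ nor $\rho_j$.

**Batch-wise monitoring:** bins $S_1,\dots,S_K$ are learned from $TR=\{\mathbf x_1,\dots,\mathbf x_N\}$. The batch is $W=\{\mathbf x_{t_0+1},\dots,\mathbf x_{t_0+\nu}\}$ for any $t_0\ge N$, so it may follow $TR$ immediately. Let $y_k$ be the number of batch points in $S_k$, let $\mathbf y=(y_1,\dots,y_K)$, and let $\mathbf y^\downarrow$ be $\mathbf y$ sorted in decreasing order. A change is reported when $\mathcal T(\mathbf y)>\tau$. We call $\mathcal T$ *symmetric* if it depends only on $\mathbf y^\downarrow$.

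**Goal:** given a threshold $\tau$ that yields an FPR of at most $\alpha$ on independent data, we want to control its FPR on the dependent stream, uniformly in $\Phi$.

## 3. The QuantTree Algorithm under Dependence

Fix $K\ge2$, positive integers $L_1,\dots,L_K$ with sum $N$, and measurable cutting functions $c_1,\dots,c_{K-1}:\mathbb R^d\to\mathbb R$. We assume throughout that each $c_k$ has an atomless law under $\phi_0$.

**Algorithm 1** (QuantTree). Set $\mathcal X_1=\mathbb R^d$. For $k=1,\dots,K-1$:

1. Find the $L_k$-th smallest value $z_k$ of $c_k$ over the training points in $\mathcal X_k$.
2. Set $S_k=\{\mathbf x\in\mathcal X_k:c_k(\mathbf x)\le z_k\}$ and $\mathcal X_{k+1}=\mathcal X_k\setminus S_k$.

Finally set $S_K=\mathcal X_K$.

In Boracchi et al. (2018), each $c_k$ is a random coordinate with a random sign. Our bounds hold for every fixed choice of cuts. By convexity, they also hold for random cuts drawn independently of the stream.

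### 3.1. Distribution-Free Test Statistics

Let $\mathbf y^0$ be multinomial with $\nu$ trials and random probabilities

$$(p_1,\dots,p_K)\sim\mathrm{Dirichlet}(L_1,\dots,L_{K-1},L_K+1). \tag{2}$$

For independent data, $\mathbf y$ has the law of $\mathbf y^0$ (Tukey, 1947; Boracchi et al., 2018; Frittoli et al., 2022). QuantTree thresholds are computed from this law. The next theorem is proved in Section 4.

**Theorem 1.** *Let the hidden chain satisfy (A1)–(A3).*

*(a) For all $d$, $\Phi$, cuts, $K$, $\{L_k\}_k$, $\nu$ and $t_0$,*

$$\mathrm{KL}\big(\mathrm{Law}(\mathbf y)\,\|\,\mathrm{Law}(\mathbf y^0)\big)\le2\kappa .$$

*(b) There is a sequence $\varepsilon_q\to0$, depending only on the law of the hidden chain, such that whenever $L_1=\dots=L_K=L$,*

$$d_{\rm TV}\big(\mathrm{Law}(\mathbf y^\downarrow),\mathrm{Law}((\mathbf y^0)^\downarrow)\big)\le\varepsilon_{\min(K,L)}$$

*for all $d$, $\Phi$, cuts, $\nu$ and $t_0$.*

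When $\kappa=0$, part (a) is the original theorem. In general, Pinsker's inequality bounds the FPR of every statistic by $\alpha+\sqrt\kappa$. This bound is useful when the dependence is weak. Part (b) needs no smallness of $\kappa$ and no relation between $\nu$ and $N$.

### 3.2. Considered Statistics

On a uniform histogram, the two statistics used by Boracchi et al. (2018) are

$$\mathcal T^P=\frac K\nu\sum_k\Big(y_k-\frac\nu K\Big)^2,\qquad \mathcal T^{TV}=\frac12\sum_k\Big|y_k-\frac\nu K\Big|.$$

Both are symmetric, as are the likelihood-ratio statistic, the largest count and the number of empty bins. For all symmetric $\mathcal T$ and all $\tau$, part (b) gives

$$\big|\Pr(\mathcal T(\mathbf y)>\tau)-\Pr(\mathcal T(\mathbf y^0)>\tau)\big|\le\varepsilon_{\min(K,L)}.$$

### 3.3. Computational Remarks

The histogram and its thresholds are computed exactly as for independent data. No block bootstrap, subsampling or estimate of a long-run variance is involved.

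## 4. Theoretical Analysis

We prove Theorem 1 through three propositions. Apply independent uniform permutations to the $N$ training states and to the $\nu$ batch states. This shuffling does not change $\mathbf y$. Let $P$ be the resulting law on $E^{N+\nu}$, and set

$$Q=\mu^{\otimes(N+\nu)},\qquad \ell=\frac{dP}{dQ}.$$

The density $\ell$ is symmetric within each sample and does not depend on $\Phi$ or on the cuts. Under $Q$ the counts have the law of $\mathbf y^0$.

**Proposition 1.** $\mathrm{KL}(P\|Q)\le2\kappa$.

*Proof.* Put $r_i(z)=r(z;s_{i-m},\dots,s_{i+m-1})$. Insert $z$ into a string that has at least $m$ entries on each side of it. By the Markov property, the density of the longer string divided by that of the original string equals $r$, because the conditional densities of the outer entries cancel. Hence, for every $H\ge0$ depending on finitely many coordinates,

$$\mathbb E\,H\big(s_i;\ \dots,s_{i-1},s_{i+1},\dots\big)=\mathbb E\int H\big(z;\ \dots,s_{i-1},s_i,\dots\big)\,r_i(z)\,\mu(dz). \tag{3}$$

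In particular, $\mathbb E\,r_i(z)=1$ for $\mu$-almost every $z$.

Write a point of $E^{N+\nu}$ as $(z,\mathbf s)$, where $z$ is the first training coordinate. Under $P$, this coordinate is $s_I$ with $I$ uniform on $\{1,\dots,N\}$. Let $P^-$, with density $\ell^-$, be the shuffled law obtained from training times $1,\dots,N-1$ and batch times $t_0,\dots,t_0+\nu-1$. Averaging (3) over $i$ gives

$$\ell(z,\mathbf s)=\ell^-(\mathbf s)\,\bar R(z,\mathbf s),\qquad \bar R(z,\mathbf s)=\mathbb E[R(z)\mid\mathbf s],\qquad R=\frac1N\sum_{i=1}^Nr_i, \tag{4}$$

where we condition on the shuffled sample with law $P^-$.

For $h\ge2m$, the absolute correlation of $r_i(z)$ and $r_{i+h}(z)$ is at most $\rho_{h-2m+1}$. At smaller lags it is at most 1. Jensen's inequality and a sum over the covariances give

$$\iint(\bar R-1)^2\,d\mu\,dP^-\le\mathbb E\int(R-1)^2\,d\mu\le\frac{c_\rho V}{N}=\frac\kappa N. \tag{5}$$

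The same argument applies to a batch coordinate, with $\nu$ in place of $N$.

Subadditivity of entropy (Boucheron et al., 2013, Chapter 4) states that

$$\mathrm{KL}(P\|Q)\le\sum_{i=1}^{N+\nu}\mathrm{KL}(P\,\|\,\mu\otimes P_{-i}),$$

where $P_{-i}$ is the marginal without coordinate $i$, and $\mu$ occupies that coordinate. By the chain rule, replacing $P_{-i}$ by any other law cannot decrease the $i$-th term. Replace it by $P^-$ and bound relative entropy by the $\chi^2$ divergence, which is the left side of (5). Each training term is then at most $\kappa/N$, and each batch term at most $\kappa/\nu$. □

Next we show that $\ell$ is close to a function of finitely many averages. Given a partition $E_1,\dots,E_M$ of $E$ into sets of positive measure, let $\mathbf G\in\mathbb R^{2(M-1)}$ have the entries

$$\frac{\#\{\text{training states in }E_j\}-N\mu(E_j)}{\sqrt N},\qquad\frac{\#\{\text{batch states in }E_j\}-\nu\mu(E_j)}{\sqrt\nu},\qquad j<M.$$

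The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$.

**Proposition 2.** *For each $\epsilon>0$ there are a finite partition and integers $D,n_0$, depending only on $\epsilon$ and on the chain, with the following property. For all $N,\nu\ge n_0$ and all $t_0$, some real polynomial $\varpi$ of degree at most $D$ satisfies*

$$\|\varpi(\mathbf G)\|_2\le1,\qquad\|\ell-\varpi(\mathbf G)^2\|_1\le\epsilon .$$

*Proof.* Let $\psi=\sqrt\ell$, so that $\|\psi\|_2=1$. For a finite partition, let $\Pi$ average a function of $z$ over the cells, and put

$$\Delta=\mathbb E\int(r_1-\Pi r_1)^2\,d\mu .$$

Since $E$ is standard Borel, martingale convergence lets us make $\Delta$ arbitrarily small by refining the partition.

*Reduction to cell labels.* Let $\Pi_i$ be $\Pi$ acting on coordinate $i$. In the notation of (4), put $T=\max(\Pi\bar R,1/4)$. The function $\sqrt{\ell^-T}$ depends on $z$ only through its cell, and

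$$|\sqrt{\bar R}-\sqrt T|\le2|\bar R-T|\le2|\bar R-\Pi\bar R|+2\big(\tfrac14-\Pi\bar R\big)_+ .$$

As $\Pi_1$ is an orthogonal projection, this inequality and Jensen's give

$$\|\psi-\Pi_1\psi\|_2^2\le8\,\mathbb E\int(R-\Pi R)^2d\mu+8\,\mathbb E\int\big(\tfrac14-\Pi R\big)_+^2d\mu. \tag{6}$$

The variables $r_i(z)-\Pi r_i(z)$ are centred. Thus the first term is at most $8c_\rho\Delta/N$, exactly as in (5).

On each of the finitely many cells, $\Pi R$ is an average of $N$ stationary nonnegative variables of mean 1. Truncate them at a fixed level that keeps their mean above $1/2$. By (A2), the centred sum of the truncated variables has fourth moment $O(N^2)$, as is seen by splitting each product of four terms at its largest time gap. Hence $\Pr(\Pi R<1/4)=O(N^{-2})$ on each cell, and the second term of (6) is $O(N^{-2})$.

Batch coordinates are treated in the same way. The $\Pi_i$ are commuting orthogonal projections, so $\tilde\psi=\Pi_1\cdots\Pi_{N+\nu}\psi$ satisfies

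$$\|\psi-\tilde\psi\|_2^2\le\sum_i\|\psi-\Pi_i\psi\|_2^2\le16c_\rho\Delta+C_\Pi\Big(\frac1N+\frac1\nu\Big), \tag{7}$$

where $C_\Pi$ depends only on the chain and on the partition.

*Reduction to bounded degree.* Let $\mathbb E_i$ integrate out coordinate $i$ against $\mu$. Comparing $\psi$ with $\sqrt{\ell^-}$ and using $|\sqrt x-1|\le|x-1|$, we obtain from (5) that

$$\sum_i\|\psi-\mathbb E_i\psi\|_2^2\le2\kappa .$$

The same holds for $\tilde\psi$, since the $\mathbb E_i$ commute with the $\Pi_j$. Consider the orthogonal Hoeffding decomposition $\tilde\psi=\sum_A\tilde\psi_A$, indexed by sets $A$ of coordinates. The sum above, written for $\tilde\psi$, equals $\sum_A|A|\,\|\tilde\psi_A\|_2^2$. Therefore $\hat\psi=\sum_{|A|\le D}\tilde\psi_A$ satisfies

$$\|\tilde\psi-\hat\psi\|_2^2\le2\kappa/D,\qquad\|\hat\psi\|_2\le1. \tag{8}$$

The function $\hat\psi$ is a linear combination of products of at most $D$ cell indicators on distinct coordinates, and it is symmetric within each sample. Symmetrizing such a product gives a multiple of a product of falling factorials of the cell counts, of total degree at most $D$. So $\hat\psi=\varpi(\mathbf G)$ with $\deg\varpi\le D$.

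Finally, $\|\psi^2-\hat\psi^2\|_1\le2\|\psi-\hat\psi\|_2$. By (7) and (8), it suffices to choose the partition, then $D$ and $n_0$. □

The last proposition concerns independent data only. Its bound is uniform over the cuts, which is the source of the uniformity in Theorem 1(b).

**Proposition 3.** *Let $L_1=\dots=L_K=L$, and let $F$ be a function of $\mathbf y^\downarrow$ with values in $[0,1]$. Let $g,g':E\to[-\beta,\beta]$ be measurable, and set*

$$G=\frac1{\sqrt N}\sum_{\rm training}g(s)+\frac1{\sqrt\nu}\sum_{\rm batch}g'(s).$$

*If $N,\nu\ge256\beta^2$, then*

$$\big|\mathbb E_Q[(F-\mathbb E_QF)\,e^{iG}]\big|\le C\Big(\frac{\log K}{\sqrt K}+\frac1{\sqrt L}+\frac1{\sqrt\nu}\Big),$$

*where $C$ depends only on $\beta$.*

*Proof.* All expectations are under $Q$, and constants depend only on $\beta$. We pull the bins and cuts back to $E$ through $\Phi$.

*Step 1: revealing the bins.* Let $\mathcal F_k$ record the indices and states of all points in $S_1,\dots,S_k$. Fix $k<K$ and put $J=K-k+1\ge2$. Before cut $k$ there remain $n=JL$ training points and some number $\nu_k$ of batch points.

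Given $\mathcal F_{k-1}$, these points are i.i.d. with law $\mu_k=\mu(\cdot\mid\mathcal X_k)$. Indeed, the revealed points determine $\mathcal X_k$, and the only constraint on the others is that they lie in $\mathcal X_k$. Applying (2) to the remaining points, $(y_k,\dots,y_K)$ is conditionally Dirichlet-multinomial with $\nu_k$ trials and parameters $(L,\dots,L,L+1)$. Consequently

$$h_k=\mathbb E[F\mid\mathcal F_k]-\mathbb E[F\mid\mathcal F_{k-1}]$$

is a function of $y_1,\dots,y_k$. Moreover, $F-\mathbb EF=\sum_{k<K}h_k$ and $\sum_k\mathbb Eh_k^2\le1$.

Let $u(s)=\mu_k\{c_k\le c_k(s)\}$, which is uniform under $\mu_k$. Let $U$ be the $L$-th smallest value of $u$ among the remaining training points. Given $\mathcal F_{k-1}$,

$$U\sim\mathrm{Beta}(L,n-L+1),\qquad y_k\mid U\sim\mathrm{Binomial}(\nu_k,U).$$

Set $\zeta=JU-1$ and $\omega_k=\nu_k/(\nu J)$. Then $nU-L=L\zeta$ and $\nu_kU=\nu\omega_k(1+\zeta)$. We have

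$$\mathbb E[\zeta^4\mid\mathcal F_{k-1}]\le\frac C{L^2},\qquad\mathbb E\omega_k\le\frac2K,\qquad\mathbb E\omega_k^2\le\frac6{K^2}+\frac1{K\nu}. \tag{9}$$

For the first bound, write $U=\Gamma_L/\Gamma_{n+1}$, where $\Gamma_j$ are partial sums of standard exponentials. Since $U$ is independent of $\Gamma_{n+1}$ and $\mathbb E\Gamma_{n+1}^4\ge n^4$,

$$\mathbb E(nU-L)^4\le\mathbb E(\Gamma_L-\Gamma_{n+1}/J)^4\le CL^2 .$$

The other two bounds hold because $\nu_k$ is binomial with $\nu$ trials and random probability $\mu(\mathcal X_k)$. By (2), this probability has mean $\frac{n+1}{N+1}\le\frac{2J}K$ and second moment $\frac{(n+1)(n+2)}{(N+1)(N+2)}\le\frac{6J^2}{K^2}$.

*Step 2: the effect of one cut.* Put $Z_{k-1}=\mathbb E[e^{iG}\mid\mathcal F_{k-1}]$. Then

$$1\ge|Z_{k-1}|\ge\cos(\beta/\sqrt N)^N\cos(\beta/\sqrt\nu)^\nu\ge e^{-2\beta^2}.$$

Define

$$A'(t)=\frac{\mathbb E_{\mu_k}[e^{ig/\sqrt N}\mid u=t]}{\mathbb E_{\mu_k}[e^{ig/\sqrt N}]},\qquad A(t)=\int_0^tA',\qquad a(t)=\frac{A(t)-t}{t(1-t)} .$$

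Define $B'$, $B$ and $b$ in the same way from $g'$ and $\nu$. We have $A(1)=1$ and $|A'-1|\le4\beta/\sqrt N\le1/4$. It follows that

$$|a(t)|\le\frac{8\beta}{\sqrt N}\le\frac12,\qquad|a(t)-a(1/J)|\le\frac{C|Jt-1|}{\sqrt N}. \tag{10}$$

For the second inequality, $a$ is $CJ/\sqrt N$-Lipschitz on $[\frac1{2J},\frac3{2J}]\subset(0,\frac34]$, and outside this interval the first inequality suffices. The same bounds hold for $b$, with $\nu$ in place of $N$.

Given $\mathcal F_{k-1}$, $U$ and $y_k$, one remaining training point has $u=U$. The other remaining points have, up to order, independent uniform values of $u$ on their respective sides of $U$. Since $A(t)/t=1+(1-t)a(t)$ and $(1-A(t))/(1-t)=1-ta(t)$, we get

$$\mathbb E[e^{iG}\mid\mathcal F_{k-1},U,y_k]=Z_{k-1}\lambda_k,$$

where, with $a$ and $b$ evaluated at $U$,

$$\lambda_k=A'(U)\,\big(1+(1-U)a\big)^{L-1}(1-Ua)^{n-L}\,\big(1+(1-U)b\big)^{y_k}(1-Ub)^{\nu_k-y_k}.$$

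In particular, $|\lambda_k|\le e^{2\beta^2}$.

*Step 3: linearization.* Write $\lambda_k=e^\Lambda$, taking the principal logarithm of each base. Expanding these logarithms gives

$$\Lambda=a(U)(L-nU)+b(U)(y_k-\nu_kU)+O\Big(\frac1{\sqrt N}+\frac{L+nU}N+\frac{y_k+\nu_kU}\nu\Big).$$

Freeze the coefficients by setting

$$\Lambda_k^0=a(1/J)(L-nU)+b(1/J)(y_k-\nu_kU).$$

By (10),

$$|\Lambda-\Lambda_k^0|\le C\Big(\frac{1+L\zeta^2}{\sqrt N}+\frac{|\zeta|\,|y_k-\nu_kU|}{\sqrt\nu}+\frac{2+\zeta}K+\frac{y_k+\nu_kU}\nu\Big).$$

Given $U$, the second and fourth moments of $y_k-\nu_kU$ are at most $\nu_kU$ and $3(\nu_kU)^2+\nu_kU$. Together with (9), this gives

$$\begin{aligned}
\mathbb E\big[|\Lambda_k^0|^2\mid\mathcal F_{k-1}\big]&\le C\Big(\frac1K+\omega_k\Big),\\
\mathbb E\big[|\Lambda-\Lambda_k^0|^2+|\Lambda_k^0|^4\mid\mathcal F_{k-1}\big]&\le C\Big(\frac1N+\frac{\omega_k}L+\frac1{K^2}+\omega_k^2+\frac{\omega_k}\nu\Big).
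\end{aligned} \tag{11}$$

Since $\operatorname{Re}\Lambda\le2\beta^2$, we have $|e^\Lambda-1-\Lambda|\le C\min(|\Lambda|,|\Lambda|^2)$. Hence the remainder $e_k=\lambda_k-1-\Lambda_k^0$ satisfies $|e_k|\le C(|\Lambda-\Lambda_k^0|+|\Lambda_k^0|^2)$. By (9), (11) and $N=KL$,

$$\sum_{k<K}\mathbb E|e_k|^2\le C\Big(\frac1K+\frac1L+\frac1\nu\Big). \tag{12}$$

*Step 4: symmetry controls the linear term.* In this step, all moments are conditional on $\mathcal F_{k-1}$. By conjugacy, $\mathbb E[U\mid y_k]=(L+y_k)/(n+1+\nu_k)$. Thus $\mathbb E[\Lambda_k^0\mid y_k]$ is an affine function of $y_k$. Conditioning cannot increase variance, so its slope $\eta$ satisfies

$$|\eta|^2\operatorname{Var}(y_k)\le\mathbb E|\Lambda_k^0|^2 .$$

As $h_k$ is a centred function of $y_k$, we have $\mathbb E[h_k\Lambda_k^0]=\eta\operatorname{Cov}(F,y_k)$.

Both $F$ and the conditional law are invariant under permutations of $y_k,\dots,y_{K-1}$. Also $y_k+\dots+y_K=\nu_k$ is fixed. Therefore

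$$(J-1)\operatorname{Cov}(F,y_k)=-\operatorname{Cov}(F,y_K).$$

The Dirichlet-multinomial variances satisfy

$$\operatorname{Var}(y_K)=\frac{(L+1)(n-L)}{L(n+1-L)}\operatorname{Var}(y_k)\le2\operatorname{Var}(y_k).$$

Cauchy–Schwarz and (11) now give

$$\big|\mathbb E[h_k\Lambda_k^0\mid\mathcal F_{k-1}]\big|\le\frac{C\sqrt{1/K+\omega_k}}{K-k}. \tag{13}$$

*Step 5: summation.* By Steps 1–3,

$$\mathbb E[(F-\mathbb EF)e^{iG}]=\sum_{k<K}\mathbb E[Z_{k-1}h_k\Lambda_k^0]+\sum_{k<K}\mathbb E[Z_{k-1}h_ke_k].$$

By (13) and (9), the first sum has modulus at most $C\log K/\sqrt K$. By Cauchy–Schwarz and $\sum_k\mathbb Eh_k^2\le1$, the second has modulus at most the square root of the bound in (12). □

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and the data-processing inequality.

For (b), let $\varepsilon_q$ be the supremum of the stated distance over all configurations with $K,L\ge q$. Suppose that $\varepsilon_q\not\to0$. Then there are $\delta>0$, a sequence of configurations with $K,L\to\infty$, and indicator functions $F$ of $\mathbf y^\downarrow$ such that

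$$|\mathbb E_PF-\mathbb E_QF|\ge\delta. \tag{14}$$

Passing to a subsequence, either $\nu$ is constant or $\nu\to\infty$.

Suppose that $\nu$ is constant. Let $\mathcal C$ be the event that two batch points share a bin. By (2),

$$Q(\mathcal C)\le\binom\nu2\,\mathbb E\sum_kp_k^2\le\binom\nu2\frac{L+2}{N+2}\le\frac{3\nu^2}{2K}. \tag{15}$$

Data processing gives $P(\mathcal C)\le(2\kappa+\log2)/\log(1/Q(\mathcal C))\to0$. Outside $\mathcal C$, the vector $\mathbf y^\downarrow$ takes a single value. This contradicts (14).

Suppose that $\nu\to\infty$. Take the partition and the degree $D$ of Proposition 2 with $\epsilon=\delta/2$. Under $Q$, the vector $\mathbf G$ converges to a nondegenerate Gaussian vector, together with all its moments. The Gram matrix of the monomials of degree at most $D$ therefore has a positive definite limit. Since $\|\varpi(\mathbf G)\|_2\le1$, the coefficients of $\varpi$ stay bounded along the sequence.

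Proposition 3 applies to $G=\langle\mathbf t,\mathbf G\rangle$ for each fixed $\mathbf t$. As $F$ takes values in $\{0,1\}$, every weak limit of $(F,\mathbf G)$ under $Q$ has independent components. By uniform integrability, the covariance of $F$ with each monomial in $\mathbf G$ tends to zero. Hence

$$|\mathbb E_PF-\mathbb E_QF|=\big|\mathbb E_Q[(F-\mathbb E_QF)\ell]\big|\le\big|\operatorname{Cov}_Q(F,\varpi(\mathbf G)^2)\big|+\frac\delta2\longrightarrow\frac\delta2,$$

which again contradicts (14). □

## 5. Examples

### 5.1. Stream Models

**Bounded transition densities:** suppose that the transition density of an order-$m$ chain with respect to $\mu$ lies in $[c,C]$, with $c>0$. Then (A1) holds, and $r\le C^{m+1}/c^m$ gives (A3). Doeblin's condition gives (A2) (Bradley, 2005). This class contains every stationary hidden Markov model with finitely many regimes and a positive transition matrix, however persistent the regimes are. The bounds depend on that matrix but not on the emission laws.

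**Gaussian autoregressions:** let $s_{t+1}=\theta s_t+\sqrt{1-\theta^2}\,\xi_t$, with standard normal innovations and $|\theta|<1$. Then (A1) holds and $\rho_j=|\theta|^j$. The constant $V$ is the $\chi^2$ divergence of the law of $(s_{-1},s_1,s_0)$ from that of $(s_0,s_1,z)$, where $z$ is an independent standard normal. Call their covariance matrices $\Sigma_1$ and $\Sigma_0$. The divergence is finite exactly when

$$2\Sigma_0-\Sigma_1=\begin{pmatrix}1&2\theta-\theta^2&-\theta\\2\theta-\theta^2&1&-\theta\\-\theta&-\theta&1\end{pmatrix}$$

is positive definite. The vector $(1,-1,0)$ has eigenvalue $(1-\theta)^2$. The complementary block has a diagonal entry 1 and determinant $(1-\theta)(1+3\theta)$. Thus (A3) holds for $-1/3<\theta<1$, which includes every positive autocorrelation.

The assumptions are preserved by taking finitely many independent chains. Theorem 1 therefore covers any nonlinear, noisy observation of finitely many such factors.

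### 5.2. Limits of the Result

**Proposition 4.** *(i) There is a chain satisfying (A1) and (A2), with $\mathbb E\int r^p\,d\mu<\infty$ for every $1\le p<2$, for which the following holds. Take $d=1$, any $L$, and $\nu=\lceil\sqrt{K/\log K}\rceil$. Then the FPR of the Pearson test, with the threshold computed for independent data at any level $\alpha\in(0,1)$, tends to 1 as $K\to\infty$.*

*(ii) Under (A1)–(A3), the convergence in Theorem 1(b) can fail if $K$ is fixed, or if the counts are not sorted.*

*Proof.* In both parts, $E=[0,1)$, $\mu$ is uniform and $\Phi$ is the identity. All cuts are $c_k(x)=x$, so the bins are intervals.

(i) With probability $1/2$, the chain draws a fresh uniform state. Otherwise it adds, modulo 1, an increment with density $w(t)=\frac14t^{-1/2}\log(1/t)$ on $(0,1)$. The transition density is at least $1/2$, and $\rho_j\le2^{-j}$. For $1\le p<2$,

$$\mathbb E\int r^p\,d\mu\le2^{p-1}\Big(\int_0^1\Big(\frac{1+w}2\Big)^p\Big)^2<\infty .$$

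Condition on $TR$ and put $\gamma=1/(2K)$. The points $x$ for which $[x,x+\gamma]$ lies in $[0,1)$ and in a single bin have total measure at least $1/2$. Split the batch into $\lfloor\nu/2\rfloor$ consecutive pairs. For each pair, consider the event that its first state is a fresh draw in this set and its second results from an increment of at most $\gamma$. These events are independent, and each has probability at least $\frac1{16}\sqrt\gamma\log(1/\gamma)$. Since $\nu\sqrt\gamma\log(1/\gamma)\to\infty$, we get $P(\mathcal C)\to1$.

On the other hand, $Q(\mathcal C)\to0$ by (15). The Pearson statistic equals $K-\nu$ outside $\mathcal C$ and is larger on $\mathcal C$. Its $(1-\alpha)$-quantile under $Q$ is therefore eventually $K-\nu$, and the FPR is $P(\mathcal C)$.

(ii) This is the classical inflation of variance. Use the transition density $1+\theta\sigma(s)\sigma(s')$, where $0<\theta<1$ and $\sigma=\pm1$ on the two halves of $E$. The $j$-step density is $1+\theta^j\sigma(s)\sigma(s')$. Fix an even $K$, and let $L\to\infty$ and then $\nu\to\infty$. By the ergodic theorem, the cuts converge to $k/K$. By the central limit theorem for Doeblin chains, the vector with entries $\sqrt{K/\nu}\,(y_k-\nu/K)$ has a centred Gaussian limit with covariance

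$$I-\frac1K\mathbf 1\mathbf 1^\top+\frac{2\theta}{1-\theta}\,\mathbf e\mathbf e^\top,$$

where $\mathbf e$ has entries $\pm K^{-1/2}$ according to the half containing the bin. Hence $\mathcal T^P$ converges to the independent sum $\chi^2_{K-2}+\frac{1+\theta}{1-\theta}\chi^2_1$, rather than to $\chi^2_{K-1}$.

Also, the normal limit of the standardized sum $y_1+\dots+y_{K/2}$ has its variance multiplied by $\frac{1+\theta}{1-\theta}$, for every even $K$. A diagonal sequence with $K,L\to\infty$ then keeps the laws of the unsorted counts a positive distance apart. □

## 6. Conclusions

We have extended the distribution-free property of QuantTree to a class of dependent streams. In finite samples, dependence costs a bounded amount of relative entropy. For fine uniform histograms its effect on all symmetric statistics vanishes, uniformly in the data distribution, the dimension and the batch size. Symmetry and a growing number of bins are needed, and the integrability exponent is sharp.

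Part (b) of Theorem 1 is asymptotic, and our proof gives no explicit rate for $\varepsilon_q$. We have not shown that $L\to\infty$ is necessary. Rates, chains with forbidden transitions, and run lengths in sequential monitoring remain open.
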